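# Connecting Contingency Tables by Adjacent Moves

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $I(r,c)$ be the set of $m\times n$ contingency tables with positive row sums $r_1,\dots,r_m$ and positive column sums $c_1,\dots,c_n$, and let $J$ be the common total. Dyer, Kannan and Mount [5] round real arrays to tables by means of a lattice basis $\{b(ij)\}$. The vector $b(ij)$ has the pattern $\left(\begin{smallmatrix}+1&-1\\-1&+1\end{smallmatrix}\right)$ in rows $i,i+1$ and columns $j,j+1$, and is zero elsewhere. Join two tables of $I(r,c)$ when they differ by some $\pm b(ij)$, and call the resulting graph $G(r,c)$.

Large margins do not make this graph connected. For $m=n\ge4$, every multiple of the matrix of the permutation $2,4,6,\dots,1,3,5,\dots$ is an isolated vertex. But approximate sampling can ignore a few tables, so we ask two questions.

1) How large must the margins be for one component of $G(r,c)$ to contain almost all the tables?

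2) Which entries of two tables must be large, and how large, to ensure that they are connected?

We answer the first up to a constant factor, for $n$ large and $(\log n)^2\le m\le n$. There is an absolute constant $C$ such that, if all $r_i\ge Cn/\log n$ and all $c_j\ge Cm/\log n$, then all but a fraction $1/n$ of the tables lie in one component, at distance at most $Jn^5$ from each other (Theorem 3). The margins are otherwise arbitrary. In particular, the basis suffices at densities where almost every entry is zero. The order $1/\log n$ is best possible: if the average entry is at most a small constant times $1/\log n$, and no row or column sum exceeds twice its average, then no component holds more than a fraction $1/n$ of the tables (Theorem 1).

On the second question, we show that two $n\times n$ tables with the same margins are connected whenever their diagonal entries are at least 5, whatever $n$ may be. More generally, take any set of cells meeting every row and column. Either entries of at least 50 on this set ensure connection, or no lower bound does, and a simple merging process decides which (Theorem 2).

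Diaconis, Eisenbud and Sturmfels [3] studied these moves through the primary decomposition of the ideal of adjacent minors, which they found for $2\times n$ and $4\times4$ tables. Hoşten and Sullivant [11] described the minimal primes for all $m,n$. (See also Herzog and Hibi [8].) Their arguments yield the dichotomy of Theorem 2 with an unspecified bound depending on $m$ and $n$. What is new there is that the bound is absolute. The same moves on $0$–$1$ arrays are known in physics as ring exchange [12]. We know of no earlier threshold for question (1).

Polynomial time sampling for all margins has recently been announced [14], and a lattice basis can always be made to connect by allowing random combinations of its vectors [6]. Neither fact says what single basis moves can reach. Our results concern components and distances, and we do not bound a mixing time.

The proofs combine a recursion like Bennett's reversible pebbling [2] with the growth of a critical droplet from bootstrap percolation [1, 10]. Toninelli, Biroli and Fisher [15] used such droplets for other constrained lattice gases.

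## 2 Preliminaries and Notation

Logarithms are natural. A *table* is a nonnegative integer array, a *line* is a row or a column, and a *rectangle* is a product of an interval of rows and an interval of columns. We write $\operatorname{mar}(x)$ for the vector of line sums of $x$, and $\mathbf e_{ij}$ or $\mathbf e_p$ for the array with a single 1 in the cell $p=(i,j)$. Thus
$$b(ij)=\mathbf e_{ij}+\mathbf e_{i+1,j+1}-\mathbf e_{i,j+1}-\mathbf e_{i+1,j}.$$
Inequalities between arrays or vectors are componentwise.

A *move* adds some $\pm b(ij)$ to a table, provided the result is a table. The least number of moves from $x$ to $y$ is $\operatorname{dist}(x,y)$. A sequence of moves remains legal when a table is added throughout, and we use this without comment.

Any two nonnegative integer vectors with equal totals are the margins of a table. Hence
$$\operatorname{mar}(z)\le \operatorname{mar}(x)\quad\Longrightarrow\quad\text{some table } y\ge z \text{ has } \operatorname{mar}(y)=\operatorname{mar}(x).\tag{1}$$

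A *switch* replaces $\mathbf e_{ij}+\mathbf e_{kl}$ by $\mathbf e_{il}+\mathbf e_{kj}$, with no adjacency required. Two tables $u,v$ with the same margins and total $J$ are joined by at most $J$ switches. Indeed, if $u_{il}<v_{il}$, there are $j,k$ with $u_{ij}>v_{ij}$ and $u_{kl}>v_{kl}$, and this switch reduces $\|u-v\|_1$ by at least 2.

The *Fisher–Yates* distribution on $I(r,c)$ is obtained as follows. Order at random a multiset with $r_i$ copies of each $i$, independently order one with $c_j$ copies of each $j$, and count the pairs $(i,j)$ that occupy the same position. A table $x$ has probability $\prod r_i!\prod c_j!/(J!\prod x_{ij}!)$. These probabilities sum to 1, so
$$|I(r,c)|\ \ge\ \frac{J!}{\prod r_i!\prod c_j!}\ \ge\ \Big(\frac{J}{e\,\max r_i\,\max c_j}\Big)^{J}.\tag{2}$$
This also holds if some margins are zero. In the other direction, there are $\binom{B+s}{s}$ tables of total at most $B$ supported on a given set of $s$ cells.

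Two cells *touch* if they differ by at most 1 in each coordinate. Two rectangles touch if they contain cells that do. The *merging process* on a set $S$ of cells begins with the cells of $S$, regarded as rectangles. As long as two rectangles touch, it replaces them by the smallest rectangle containing both. We say that $S$ *spans* if some run ends with the whole array. We need three standard observations (compare [1, 10]).

- **(M1)** Every rectangle of the process contains a cell of $S$ in each of its lines.
- **(M2)** The longer side of a merged rectangle is at most the sum of the longer sides of its two parts.
- **(M3)** A table supported in the union of the final rectangles remains so under moves.

The first two hold because the row interval of a merged rectangle is the union of the two row intervals, and likewise for columns. For (M3), a move takes units from two touching cells. These lie in one final rectangle, which therefore contains the whole $2\times2$ square.

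We also use Chernoff's bounds: if $Z$ is binomial or Poisson with mean $\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$ and $\Pr(Z\ge2\mu)\le e^{-\mu/3}$.

## 3 Disconnection for small margins

**Theorem 1** *There are absolute constants $\epsilon>0$ and $n_0$ for which the following holds. Let $n\ge n_0$ and $m\le n$. Let $r,c$ be positive margins with total $J=\lambda mn$, where $\lambda\le\epsilon/\log n$, all $r_i\le2\lambda n$ and all $c_j\le 2\lambda m$. Then all but a fraction $1/n$ of the tables lie in components of size at most $2^{-J}|I(r,c)|$. In particular, no component has more than $|I(r,c)|/n$ tables.*

**Proof** Let $X$ be uniform on $I(r,c)$ and let $\ell=\lceil\log n\rceil$. We first show that for any set $F$ of at most $2\ell$ cells,
$$\Pr(X_p\ge1\text{ for all }p\in F)\le(32\lambda)^{|F|}.\tag{3}$$
Suppose the probability is not zero. Subtracting the units at $F$ one at a time expresses it as a product of $|F|$ ratios $|I''|/|I'|$. Here $I'$ is the set of tables with certain margins at most $(r,c)$, and $I''$ has those margins lowered by 1 in some row $i$ and column $j$. Since $J\ge n$, the total $J''$ of $I''$ is at least $J/2$.

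By (2), $|I''|\ge(8e\lambda)^{-J''}$. The number of tables in $I''$ with at most $J''/2$ nonzero entries is at most
$$(2emn/J'')^{J''/2}\,2^{3J''/2}\le(32e/\lambda)^{J''/2},$$
which is less than $|I''|/2$ because $\lambda$ is small. So there are at least $|I''|J/8$ triples $(y,k,l)$ with $y\in I''$ and $y_{kl}\ge1$. Send each to $(x,k,l)$, where $x=y-\mathbf e_{kl}+\mathbf e_{il}+\mathbf e_{kj}$. This is an injection into the triples with $x\in I'$, $x_{il}\ge1$ and $x_{kj}\ge 1$. There are at most $r_ic_j|I'|\le4\lambda J|I'|$ of those. Hence $|I''|/|I'|\le32\lambda$, proving (3).

Run the merging process on the support of $X$. Suppose it produces a side longer than $\ell$. By (M1) and (M2), some rectangle with longer side $a\in(\ell,2\ell]$ has a nonzero entry in each of $a$ parallel lines. There are at most $4\ell^2n^2$ rectangles to consider. By (3), for small $\epsilon$ this event has probability at most
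$$4\ell^2n^2(64\ell\lambda)^{\ell}\le4\ell^2n^2e^{-4\ell}\le1/n.$$

Otherwise, by (M1), the area of each final rectangle is at most $\ell$ times the total of $X$ on it. Their union thus has at most $\ell J$ cells. By (M3), the component of $X$ has at most $\binom{\ell J+J}{J}\le(e(\ell+1))^J$ tables. By (2), $|I(r,c)|\ge(4e\lambda)^{-J}$. The ratio is at most $(4e^2\lambda(\ell+1))^J\le2^{-J}$. The last assertion follows since $2^{-J}\le 1/n$. □

## 4 Connecting tables: Reduction to a diagonal

A move may be blocked because a cell is empty. This section shows that a diagonal of bounded thickness can lend a unit to any cell, however distant, and take it back later. Three loans at a time are enough to carry out any switch.

For square tables, put $E(s,t)=\mathbf e_{st}+\mathbf e_{ts}-\mathbf e_{ss}-\mathbf e_{tt}$. Note that $E(s,s)=0$.

**Lemma 1** *Let $s<t$. Suppose $x_{ss},x_{tt}\ge1$ and $x_{aa}\ge3$ for $s<a<t$, except that $x_{aa}=2$ is allowed for one $a\in\{s+1,t-1\}$. Then $\operatorname{dist}(x,x+E(s,t))<3^{t-s}$.*

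**Proof** We use induction on $d=t-s$. If $d=1$, then $E(s,t)=-b(ss)$. Let $d\ge2$. Reversing the order of the indices if necessary and ignoring surplus units, we may assume that the diagonal from $s$ to $t$ reads
$$1,3,\dots,3,2,1$$
(or $1,2,1$ if $d=2$). We proceed in four steps.

a. Add $E(s+1,t)$, by induction.

b. The diagonal from $s$ to $t-1$ now reads $1,2,3,\dots,3,2$. (It is $1,1$ if $d=2$, and $1,2,2$ if $d=3$.) Add $E(s,t-1)$, by induction.

c. The cells $(s,t-1)$, $(s+1,t)$ and their transposes are now occupied. Subtract $b(s,t-1)$ and $b(t-1,s)$. The table becomes $x+E(s,t)+E(s+1,t-1)$.

d. If $d=2$, we are done. Otherwise, the inductive hypothesis applies to $x+E(s,t)$ and the indices $s+1,t-1$. Follow its path backwards to remove $E(s+1,t-1)$.

The number of moves is at most $2(3^{d-1}-1)+2+3^{d-2}<3^d$. □

A *walk* is a sequence of cells $\pi=(\pi_1,\dots,\pi_k)$ in which consecutive cells touch. Repetitions are allowed. Its *box* is the smallest rectangle containing it, and we put $[\pi]=\sum_s\mathbf e_{\pi_s}$.

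A *$g$-frame* for a rectangle $R$ is a table $z=\sum_\pi[\pi]$, summed over a family of walks in $R$, each with at most $g$ terms, whose boxes cover $R$. When we speak of tables on $R$, all moves are made inside $R$. The number of cells of $R$ is $|R|$.

**Lemma 2** *Let $z$ be a $g$-frame for $R$, and let $u,v$ be tables on $R$ that differ by a switch. Then $\operatorname{dist}(5z+u,5z+v)\le|R|3^g$.*

**Proof** We first find, for each cell $p\in R$, an integer array $L(p)$ such that
$$L(p)\ge\mathbf e_p-z,\qquad \operatorname{dist}(x,x+L(p))<3^{g-1}\ \text{ for every table }x\ge3z.\tag{4}$$
Choose a walk $\pi$ of the frame whose box contains $p$, and write $\pi_s=(\rho_s,\gamma_s)$ for $s=1,\dots,k$. Let $\phi$ be the linear map on $k\times k$ arrays with $\phi(\mathbf e_{st})=\mathbf e_{\rho_s\gamma_t}$. It takes tables to tables on $R$, and the identity matrix to $[\pi]$. Since consecutive cells of $\pi$ touch, it takes each $b(st)$ to zero or to some $\pm b(ij)$.

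The walk meets every line of its box, so $p=(\rho_s,\gamma_t)$ for some $s,t$. Put $L(p)=\phi(E(s,t))$. Then $L(p)\ge \mathbf e_p-[\pi]$. Applying Lemma 1 to three times the identity and taking images under $\phi$ gives the rest of (4).

Suppose $w$ is an integer array on $R$ with entries at least $-1$, and $D$ is a set of cells containing those where $w$ is negative. By (4),
$$T(w,D):=5z+w+\sum_{p\in D}L(p)\ \ge\ (5-|D|)z.$$
So if $|D|\le2$, we can pass between $T(w,D)$ and $T(w,D\cup\{p\})$ in fewer than $3^{g-1}$ moves.

It is enough to treat $u=\mathbf e_{ij}+\mathbf e_{kl}$ and $v=\mathbf e_{il}+\mathbf e_{kj}$ with $i<k$ and $j<l$. For $i\le s<k$ and $j\le t\le l$, let
$$w(s,t)=\mathbf e_{kl}+\mathbf e_{il}+\mathbf e_{st}+\mathbf e_{s+1,j}-\mathbf e_{sl}-\mathbf e_{s+1,t}.$$
Then
$$w(i,j)=u,\quad w(s,t+1)=w(s,t)-b(st),\quad w(s,l)=w(s+1,j),\quad w(k-1,l)=v.$$
Let $D$ and $D'$ be the sets of negative cells of $w=w(s,t)$ and $w'=w(s,t+1)$. Their union lies in $\{(s,l),(s+1,t),(s+1,t+1)\}$. We can therefore go
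$$T(w,D)\to T(w,D\cup D')\to T(w',D\cup D')\to T(w',D').$$
The middle step is one move. The outer steps add or delete at most three cells in all, one at a time. So the passage takes at most $3^g$ moves, and fewer than $|R|$ passages lead from $5z+u$ to $5z+v$. □

Call a table $x$ on $R$ *$g$-ready* if some $g$-frame $z$ for $R$ satisfies
$$x\ge5z\quad\text{and}\quad\operatorname{mar}(x)\ge10\operatorname{mar}(z).$$
The second condition leaves room to build a second frame with the help of the first.

**Lemma 3** *Two $g$-ready tables on $R$ with the same margins and total at most $J$ are at distance at most $2J|R|3^g$.*

**Proof** Let the tables be $x,x'$, with frames $z,z'$. We have $\operatorname{mar}(5z+5z')\le\operatorname{mar}(x)$. By (1), some $y\ge5z+5z'$ has the margins of $x$. Join $x-5z$ to $y-5z$ by at most $J$ switches and apply Lemma 2. Do the same for $x'$ and $z'$. □

**Theorem 2** *Let $S$ be a set of cells meeting every row and column of the $m\times n$ array.*

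*(i) If $S$ spans, any two tables with the same margins and with entries at least 50 on $S$ are connected.*

*(ii) If $S$ is the set of cells of a walk without repetitions, such as the diagonal of a square array, then entries at least 5 suffice.*

*(iii) If $S$ does not span, then for every $t$ there are two tables with the same margins and with entries at least $t$ on $S$ that are not connected.*

**Proof** Write $1_S=\sum_{p\in S}\mathbf e_p$. In (ii), $1_S$ is a frame, so Lemma 2 applies.

For (iii), the final rectangles of the merging process do not touch, so they leave some cell $(i,l)$ uncovered. Choose $(i,j)$ and $(k,l)$ in $S$. By (M3), $t1_S+\mathbf e_{ij}+\mathbf e_{kl}$ is not connected to $t1_S+\mathbf e_{il}+\mathbf e_{kj}$.

For (i), we need the following.

**Claim** If $x$ is a table on $R$ with all line sums at least 50, and $p\in R$, then there is a walk $\omega$ with box $R$, ending at $p$, such that $10\operatorname{mar}[\omega]\le\operatorname{mar}(x)$.

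To see this, let $a$ be the longer side of $R$, so that $x$ has total at least $50a$. Replace each line sum $\sigma$ by $\lfloor\sigma/25\rfloor\ge\sigma/50$. The new row sums total at least $a$, as do the new column sums. Lower them, keeping them positive, until both totals equal $a$. The north-west corner rule gives a table with these margins. Its nonzero cells form a walk $\pi$ from the top left to the bottom right corner of $R$, and $25\operatorname{mar}[\pi]\le\operatorname{mar}(x)$.

The sum of the two coordinates rises by 1 or 2 at each step of $\pi$. So some cell $q$ of $\pi$ has coordinate sum equal to that of $p$, or greater by 1. Walk from $p$ to $q$, at each step moving towards $q$ in every coordinate that is not yet correct. The two coordinate distances differ by at most 1, so the cells before $q$ lie in distinct rows and distinct columns.

Let $\omega$ traverse $\pi$, return along $\pi$ to $q$, and follow this last walk backwards to $p$. Then $\operatorname{mar}[\omega]\le(\frac2{25}+\frac1{50})\operatorname{mar}(x)$, which proves the Claim.

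Call a table on $R$ *fluid* if its line sums are at least 50 and it is connected to a table that is ready (that is, $g$-ready for some $g$). Suppose $x_1,x_2$ are fluid on rectangles $R_1,R_2$ with touching cells $p_1,p_2$, and let $R$ be the merged rectangle. Take walks $\omega_1,\omega_2$ from the Claim, ending at $p_1,p_2$. By (1) and Lemma 3, each $x_i$ is connected to a table $y_i\ge5[\omega_i]$. Now $\omega_1$ followed by the reverse of $\omega_2$ is a walk with box $R$, and it shows that $y_1+y_2$ is ready on $R$. Every line of $R$ meets $R_1$ or $R_2$, so $x_1+x_2$ is fluid on $R$.

A single cell with entry 50 is fluid. By induction along the merging process, $50\cdot1_S$ is fluid on the whole array. A ready table stays ready when a table is added to it. So every table $x\ge50\cdot1_S$ is connected to a ready table, and Lemma 3 gives (i). □

**Remark** By [3, Theorem 1.1], two tables are connected exactly when the difference of their monomials lies in the ideal of adjacent $2\times2$ minors. Thus (ii) says that $(x_{11}x_{22}\cdots x_{nn})^5$ multiplies every $2\times2$ minor of a generic $n\times n$ matrix into that ideal. The exponent cannot be 1. The component of $\operatorname{diag}(2,1,2)$ has three tables, and $\operatorname{diag}(1,1,1)+\mathbf e_{13}+\mathbf e_{31}$ is not among them.

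## 5 The Giant Component

A typical sparse table has no thick diagonal. We will find one place where a small frame can be built, and then enlarge the frame a line at a time. Keeping its walks short keeps the number of moves polynomial.

Let $m\le n$, let $h$ be an even positive integer, and put $g=h+1$. A rectangle $R$ with $p$ rows and $q$ columns is *admissible* if $|p-q|\le1$ or $\min(p,q)\ge h$. A table is *rich* on $R$ if its restriction to $R$ has all row sums at least $30\lceil q/h\rceil$ and all column sums at least $30\lceil p/h\rceil$.

**Lemma 4** *Let $R$ be admissible, and let $R'$ be a rectangle obtained by adding one line to it. Let $x$ be a table on $R'$ of total at most $J$ which is rich on both $R$ and $R'$, and whose restriction to $R$ is $g$-ready. Then at most $4Jn^33^g$ moves turn $x$ into a $g$-ready table on $R'$.*

**Proof** By symmetry, let the new line be a column on the right. Divide the rows of $R$ into $\lceil p/h\rceil$ intervals, and its columns into $\lceil q/h\rceil$ intervals, as evenly as possible. The resulting blocks have sides at most $h$. By admissibility, the two sides of each block are within a factor 2 of each other.

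In each block take a walk from the top left to the bottom right corner with at most $h$ cells, at most two of them in any line. These walks give a frame $z$ for $R$, with row sums at most $2\lceil q/h\rceil$ and column sums at most $2\lceil p/h\rceil$. By (1) and Lemma 3, at most $2Jn^23^g$ moves turn the restriction of $x$ to $R$ into $5z+u$, where $u$ is a table with all line sums at least 20.

Extend the walk in each rightmost block by one step to the right, and call the $\lceil p/h\rceil$ new cells *targets*. They lie in distinct rows. We obtain a $g$-frame $z'$ for $R'$ with row sums at most $3\lceil q/h\rceil$. Richness on $R'$ gives $10\operatorname{mar}(z')\le\operatorname{mar}(x)$. It remains to put five units on each target.

The new column has enough units. Assign five to each target and carry them there one at a time. To carry a unit from row $a$ to a neighbouring row $a'$, first make $u$ positive in the last cell of row $a'$ of $R$. This takes at most one switch, which Lemma 2 supplies, as long as the line sums of $u$ are positive. One move then exchanges the rows of this unit and the carried unit.

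The column sums of $u$ never change. A row sum of $u$ falls only by the net gain of the new column in that row, which is at most 6. So the line sums of $u$ stay positive. There are at most $Jn$ carrying steps, each of at most $n^23^g+1$ moves, and the bound follows. □

**Theorem 3** *There are absolute constants $C$ and $n_0$ for which the following holds. Let $n\ge n_0$ and $(\log n)^2\le m\le n$. Let $r,c$ be margins with total $J$ such that*
$$r_i\ge\frac{Cn}{\log n}\ \text{ for all } i,\qquad c_j\ge\frac{Cm}{\log n}\ \text{ for all } j.$$
*Then there is a set of at least $(1-1/n)|I(r,c)|$ tables, any two of which are at distance at most $Jn^5$ in $G(r,c)$.*

**Remark** For $n\times n$ tables with all line sums equal, Theorems 1 and 3 place the transition at line sums of order $n/\log n$. The constants $\epsilon$ and $C$ are far apart, and we do not know whether there is a sharp constant, as there is for bootstrap percolation [10].

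From now on $\lambda=C/\log n$, where $C$ is a large constant and $n$ is large in terms of $C$. The next section proves the following comparison with independent entries.

**Proposition 1** *Under the hypotheses of Theorem 3, a uniform table $X\in I(r,c)$ can be coupled with a table $W$ and nonnegative vectors $d,d'$ having a common total $K$, so that:*

*(i) Given $d,d'$, the $W_{ij}$ are independent Poisson variables with means $d_id'_j/(32K)$. (If $K=0$, then $W=0$.)*

*(ii) With probability at least $1-n^{-2}$, we have $W\le X$ and, for all $i,j$,*
$$d_i\ge\lambda n/320,\qquad\lambda m/320\le d'_j\le3m.\tag{5}$$

The means may vary a good deal from place to place, so we must choose where to begin. Given nonnegative weights on $1,\dots,n$ with total $K$, call $j$ a *start* if there are intervals $\{j\}=B_1\subset B_2\subset\dots\subset B_n$ such that $B_q$ has $q$ elements and weight at least $qK/(4n)$. The next lemma is a form of Riesz's rising sun lemma.

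**Lemma 5** *The starts have total weight at least $K/2$.*

**Proof** Call $j$ bad if some interval with left end $j$ has average weight less than $K/(4n)$. Take such an interval for the leftmost bad index, then one for the leftmost bad index beyond it, and so on. These intervals are disjoint and cover the bad indices, which therefore weigh at most $K/4$. The indices $j$ for which $[j,n]$ weighs less than $K/4$ also weigh at most $K/4$ in all. Every other $j$ is a start: extend to the right as far as $n$, and then to the left. □

**Proof of the Theorem** Put
$$h=2\lceil(\log n)/4\rceil,\qquad k=\lfloor(\log n)^2\rfloor,\qquad\eta=\lambda/40960,\qquad H=\eta h.$$
Then $h<k\le m$. Also $H\ge C/81920$, so $H$ is as large as we wish.

Condition on vectors $d,d'$ satisfying (5). Fix one start for the row weights $d$, with intervals $A_1\subset\dots\subset A_m$. By Lemma 5 and (5), the column weights $d'$ have at least $K/(6m)\ge\lambda n/1920$ starts. For each of them fix intervals $B_q$, and consider the *chain* of rectangles $A_p\times B_q$ with
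$$(p,q)=(1,1),(1,2),(2,2),(2,3),\dots,(m,m),(m,m+1),\dots,(m,n).$$
All these rectangles are admissible. By (5), the sum of any row of $W$ over $B_q$ is Poisson with mean at least $\eta q$. The sum of any column over $A_p$ is Poisson with mean at least $\eta p$. We show that $W$ is very likely to be rich on every rectangle of some chain.

*Rectangles with $p\ge k$.* If $H\ge120$, the row sum required is $30\lceil q/h\rceil\le\eta q/2$, and likewise for columns. Each requirement thus fails with probability at most $e^{-\eta k/8}\le n^{-6}$. There are at most $4n^3$ requirements over all chains. So they all hold with probability at least $1-4n^{-3}$.

*Rectangles with $p<k$.* Fix a chain. Number the rows and the columns in the order in which they enter it. Consider the following events.

a. For $1\le p\le h$: the $p$th row has sum at least 30 over $B_p$, and the $(p+1)$st column has sum at least 30 over $A_p$.

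b. For $s\ge1$ with $sh<k$: each of the first $\min((s+1)h,k)$ rows has sum at least $30(s+1)$ over $B_{sh}$, and each of the first $\min((s+1)h+1,k)$ columns has sum at least $30(s+1)$ over $A_{sh}$.

Together they make $W$ rich on every rectangle of the chain with $p<k$. Indeed, here $p\le q\le p+1$. For the row sums, use (a) if $q\le h$, and otherwise use (b) with $s=\lceil q/h\rceil-1$. The column sums are treated in the same way according to the value of $p$. (In (a), the first column is covered by the event for the first row.)

By Harris's inequality [7], increasing events of independent variables hold simultaneously with probability at least the product of their probabilities. Let $f(\mu)=-\log\Pr(Z\ge30)$, where $Z$ is Poisson with mean $\mu$. This function is decreasing, is $O(\log(1/\mu))$ near zero, and decays exponentially. So $\kappa=\int_0^\infty f$ is finite, and the product over (a) is at least
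$$\exp\Big(-2\sum_{p\ge1}f(\eta p)\Big)\ge\exp(-2\kappa h/H).$$
For each $s$, (b) makes at most $5sh$ requirements. Each fails with probability at most $e^{-Hs/8}$, since $30(s+1)\le Hs/2$. So (a) and (b) all hold with probability at least
$$\exp\Big(-h\Big(\frac{2\kappa}H+10\sum_{s\ge1}se^{-Hs/8}\Big)\Big)\ \ge\ e^{-h/4}\ \ge\ n^{-1/4},$$
once $H$ is large enough.

These events involve only the columns in $B_k$. They are therefore independent for starts at least $2k$ apart. We can choose at least $\lambda n/(3840k)\ge\sqrt n$ such starts. The probability that all of them fail is at most $\exp(-n^{1/4})$.

Combining the two cases with Proposition 1, we find that with probability at least $1-1/n$, the table $X$ is rich on every rectangle of some chain.

Take any table with this property. The first rectangle is a single cell with entry at least 30, so the table is $g$-ready there. Apply Lemma 4 along the chain. Moves inside one rectangle do not change the line sums over that rectangle or any later one, so richness is kept. After at most $8Jn^43^g$ moves, the table is $g$-ready on the whole array.

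By Lemma 3, any two tables with the property are at distance at most $18Jn^43^g$. Since $3^g\le27n^{0.55}$, this is at most $Jn^5$. □

## 6 Comparison with a Poisson table

It remains to prove Proposition 1. We know only that $r_i\ge\lambda n$ and $c_j\ge\lambda m$, where $\lambda$ is small and $\lambda m\ge C\log n$. We first show that this forces the nonzero entries of $X$ to spread out. The argument uses the monotonicity of the number of tables in the margins, a discrete counterpart of [5, Lemma 1].

**Lemma 6** *The probability that $X$ has at most $\lambda mn/2$ nonzero entries is at most $e^{-\lambda mn}$.*

**Proof** Let $\Omega$ be the set of such tables and let $B=\lceil\lambda mn\rceil$. Choose margins $r^0,c^0$ with total $B$, with $r^0_i\le\lceil\lambda n\rceil$ and $c^0_j\le\lceil\lambda m\rceil$. By (2), $|I(r^0,c^0)|\ge(4e\lambda)^{-B}$.

For each $x\in\Omega$, fix a table $u\le x$ of total at most $2B$ with $\operatorname{mar}(u)\ge(r^0,c^0)$. To obtain one, mark $r^0_i$ units of $x$ in each row $i$ and $c^0_j$ units in each column $j$, and keep the marked units. Fix also a table $u'$ with margins $\operatorname{mar}(u)-(r^0,c^0)$, and a set $A$ of $\lfloor B/2\rfloor$ cells containing the support of $x$.

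For each $v\in I(r^0,c^0)$, the table $x'=x-u+u'+v$ lies in $I(r,c)$. We can recover $x$, and then $v$, from $x'$, $A$, $u$ and the restriction of $u'+v$ to $A$. There are at most $(2e/\lambda)^{B/2}$ choices of $A$. The last two items are tables on $A$ of total at most $2B$, so each has at most $8^B$ possibilities. Thus
$$\frac{|\Omega|}{|I(r,c)|}\le\big(256e\lambda\sqrt{2e/\lambda}\,\big)^B\le e^{-B}$$
for small $\lambda$. □

**Lemma 7** *With probability at least $1-3n^2e^{-\lambda m/50}$, every row of $X$ has more than $\lambda n/80$ nonzero entries and every column has more than $\lambda m/80$.*

**Proof** Let $t=\lfloor\lambda n/4\rfloor\ge\lambda n/5$. Fix distinct rows $i,k$ and condition on all the other rows. This determines the sum $s$ of the two rows, and row $i$ is uniform on
$$\Xi=\{\xi\in\mathbf Z^n:0\le\xi\le s,\ \textstyle\sum_j\xi_j=r_i\}.$$
Suppose $s$ has at least $2t$ nonzero coordinates. Let $\xi\in\Xi$ have $\sigma\le t/16$ nonzero coordinates. Since $r_i\ge4t$, we can remove $t$ units from $\xi$, in some fixed way, without changing its support. Put these units in $t$ distinct coordinates where $\xi$ is zero and $s$ is not. This gives at least $\binom{2t-\sigma}{t}\ge2^{t-\sigma}$ vectors $\xi'\in\Xi$.

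Each $\xi'$ has $t+\sigma$ nonzero coordinates, and so determines $\sigma$. To recover $\xi$, it suffices to know its support and the removed units. There are at most $\binom{t+\sigma}{\sigma}^2\le(17e)^{t/8}$ possibilities. So the conditional probability that row $i$ has at most $t/16$ nonzero entries is at most
$$(17e)^{t/8}\,2^{-15t/16}\le e^{-t/10}\le e^{-\lambda n/50}.$$

Outside the event of Lemma 6, some row $k$ has more than $\lambda n/2\ge2t$ nonzero entries. A union bound over the pairs $i,k$ now deals with all rows. The same argument applies to columns. The total probability of failure is at most $e^{-\lambda mn}+m^2e^{-\lambda n/50}+n^2e^{-\lambda m/50}$. □

We now extract a Fisher–Yates table from $X$, by a device from the Burnside process on tables (see Diaconis and Howes [4]). We then thin it to a Poisson table by a sequential coupling in the spirit of Kim and Vu [13].

**Proof of Proposition 1** Independently in each cell, choose a uniform permutation of $X_{ij}$ objects. Let $Y_{ij}$ be its number of fixed points, so that $Y\le X$. Let $d,d'$ be the row and column sums of $Y$, and $K$ their total.

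If $D_a$ is the number of derangements of $a$ objects, then for $y+z\in I(r,c)$,
$$\Pr(Y=y,\ X-Y=z)=\frac1{|I(r,c)|}\prod_{ij}\frac{D_{z_{ij}}}{z_{ij}!\,y_{ij}!}.$$
So, given $X-Y$, the probability of each table $y$ with margins $d,d'$ is proportional to $1/\prod y_{ij}!$. Hence, given $d,d'$, the table $Y$ has the Fisher–Yates distribution.

A uniform permutation of a nonempty set has a fixed point with probability at least $1/2$. So, on the event of Lemma 7, the lower bounds in (5) fail with probability at most $2ne^{-\lambda m/1280}$. Also $\mathbf E(2^{Y_{ij}}\mid X)=\sum_{a\le X_{ij}}1/a!\le e$, which gives $\Pr(d'_j>3m)\le(e/8)^m\le e^{-m}$.

Now fix $d,d'$ with $K>0$, and generate $Y$ by revealing the two random orderings of Section 2 one position at a time. Call a step *safe* if, before it, at least half the copies of every row label and every column label remain. At a safe step, the pair $(i,j)$ appears with conditional probability at least
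$$\theta_{ij}=\frac{d_id'_j}{4K^2}.$$
After seeing the pair, keep it or discard it at random, so that $(i,j)$ appears and is kept with conditional probability exactly $\theta_{ij}$. Let $\zeta_s$ be the pair kept at step $s$, or a blank if it is discarded. At unsafe steps, and for $s>K$, draw $\zeta_s$ afresh from the same distribution. The $\zeta_s$ are then independent and identically distributed.

Let $N$ be an independent Poisson variable with mean $K/8$, and let $W_{ij}$ be the number of $s\le N$ with $\zeta_s=(i,j)$. This gives (i).

We have $W\le Y$ provided $N\le K/4$ and no label has more than half its copies in the first $\lfloor K/4\rfloor$ positions. The first condition fails with probability at most $e^{-K/24}$. For the second we use Hoeffding's inequality [9]: the mean of $a$ samples drawn without replacement from a population in $[0,1]$ exceeds its expectation by $\delta$ with probability at most $e^{-2a\delta^2}$. So the condition fails for a label with $a$ copies with probability at most $e^{-a/8}$. Under (5), these probabilities total at most $3ne^{-\lambda m/2560}$.

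Since $\lambda m\ge C\log n$ and $m\ge(\log n)^2$, all the probabilities of failure above, including that of Lemma 7, total at most $n^{-2}$ when $C$ is large. This gives (ii). □
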